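# Atomic ℓ₀ Norm Minimization Is NP-Hard, under Randomized Reductions, for Almost Every Sparse Array of Polynomial Aperture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gridless sparse methods for frequency estimation, including the reweighted atomic-norm minimization of Yang and Xie, are surrogates for minimizing the atomic $\ell_0$ norm. That problem is usually called NP-hard, but the standard hardness proofs use specially designed measurement matrices and say nothing about random sampling. This paper proves hardness for random sampling. Let $M$ of $N$ samples be retained, where $2M\le N\le M^C$ and $C$ is fixed. For all but a vanishing fraction of sampling sets, atomic $\ell_0$ norm minimization from noiseless samples on that set is NP-hard under randomized reductions. The result holds with at most $2M/\ln M$ frequencies, separated by at least $(\ln M)/N$, for any number of measurement vectors, and even when the sparsest solution is promised to be unique. The hard data are exact algebraic numbers and depend on the sampling set. The main analytic step is a rank bound for randomly sampled Vandermonde matrices that holds simultaneously for all sets of $O(M/\ln M)$ frequencies, however closely spaced.

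## 1. Introduction

Recovering a few sinusoids from some of their samples is a basic task in spectral analysis and in direction finding with sparse linear arrays. Candès and Fernandez-Granda [1] showed that a convex program recovers well separated frequencies from $N$ consecutive samples. Tang *et al.* [2] showed that, for a fixed separated signal with $K$ frequencies and random phases, $K\,\mathrm{polylog}(N)$ random samples suffice for atomic norm minimization (ANM). Yang and Xie [3, 4] then introduced a log-det metric lying between the atomic norm and the atomic $\ell_0$ norm, together with reweighted atomic-norm minimization (RAM). On randomly drawn arrays, their experiments show a considerably larger success region for RAM than for ANM. This raises the question of how far such improvements can go. On a random array, can an efficient method recover everything that atomic $\ell_0$ norm minimization recovers?

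Existing hardness results do not answer this question. Natarajan's theorem on sparse approximation [5] builds the measurement matrix from the instance being encoded. So does the hardness proof for Reed–Solomon decoding [6]. Bruck and Naor [7] fix the matrix in advance, but construct it for that purpose. Gupte, Vafa and Vaikuntanathan [8] obtain hardness for essentially Gaussian designs, but with noise, under lattice assumptions, and in a regime with many solutions. We know of no earlier NP-hardness result for noiseless recovery from uniformly random Fourier samples, on or off a grid.

In this paper we show that the answer is negative unless $\mathrm{NP}=\mathrm{RP}$. When $2M\le N\le M^C$, almost every $M$-element array admits a randomized reduction from satisfiability that uses at most $2M/\ln M$ well separated frequencies. The array is typical, while the signal is worst case and depends on the array.

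The starting point is the familiar observation that random samples miss some residue classes, so that Dirac combs are invisible [9]. We use the random imbalance between the missed even and odd classes to encode a Boolean system. The remaining difficulty is to exclude sparser solutions with arbitrary continuous frequencies. For this we prove a uniform rank bound in a range where a direct union bound fails.

## 2. Preliminary Results

### 2.1 Problem Formulation

Let $\Omega\subset\{0,\dots,N-1\}$ have size $M$, and let $a_\Omega(f)=(e^{i2\pi ft})_{t\in\Omega}$ for $f\in\mathbb T=\mathbb R/\mathbb Z$. A *decomposition of order $K$* of $Y_\Omega\in\mathbb C^{M\times L}$ is an expression
$$Y_\Omega=\sum_{k=1}^K a_\Omega(f_k)s_k$$
with distinct $f_k\in\mathbb T$ and nonzero $s_k\in\mathbb C^{1\times L}$. Let $K^*(Y_\Omega)$ be the least order. This is the minimum of the atomic $\ell_0$ norm over all completions of $Y_\Omega$.

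Throughout, $C>1$ is fixed, $2M\le N\le M^C$, and $M$ is sufficiently large. Put $\widetilde M=N\ln\frac{N}{N-M}$, so that $M\le\widetilde M\le(2\ln2)M$. A prime $P$ is *admissible* if $Q=2P$ satisfies
$$1.19\le Q\ln M/\widetilde M\le1.21. \tag{1}$$
Admissible primes exist by the prime number theorem, and $Q\le 2M/\ln M$. Fix one and let $\omega=e^{i2\pi/P}$. Our samples lie in $\mathbb Z[\omega]$ and are specified by integer coefficient lists. Any requested number of their binary digits can be computed in polynomial time, so finite-precision algorithms are also covered.

"With high probability" means with probability $1-o(1)$ as $M\to\infty$, uniformly in $N$ and $P$, for a uniformly random $\Omega$. Some proofs use the Bernoulli model, which retains each index independently with probability $\rho=M/N$. In that model $|\Omega|=M$ has probability at least $1/(N+1)$. Hence a Bernoulli failure probability of $o(1/N)$ suffices.

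### 2.2 Existing Algebraic Tools

**(F1) Chebotarev's theorem** (see [10]). Every square submatrix of $(\omega^{xr})_{0\le x,r<P}$ is nonsingular. Thus a nonzero polynomial of degree less than $P$ that vanishes at $e$ distinct $P$th roots of unity has at least $e+1$ nonzero coefficients. Any prescribed set of $e+1$ exponents is the support of such a polynomial, which is unique up to scale.

**(F2) Zero patterns** [11]. Polynomials in $v$ variables whose degrees sum to $D$ have at most $\binom{D+v}{v}$ zero patterns.

The *pattern* of $g\in\mathbb C^N$ records which entries vanish and which pairs of entries are equal. If $g$ satisfies a monic linear recurrence of order $R$, its entries are polynomials of degree at most $N$ in the $2R$ coefficients and initial values. Such sequences therefore have at most $N^{6R}$ patterns.

**(F3) Bézout's inequality** [12]. The irreducible components of a complex affine variety defined by $M$ equations of degree at most $N$ have total degree at most $N^M$. The closure of a linear image has no larger degree. A proper subvariety of degree $D$ lies in a hypersurface of degree at most $D$.

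## 3. Hardness on Random Arrays

Set $n=\lfloor M^{1/50}\rfloor$. We reduce from the NP-complete problem of solving an integer linear system $H\xi=b$ with $\xi\in\{\pm1\}^n$.

**Theorem 1.** *Fix $C>1$. There is a randomized algorithm with the following property whenever $2M\le N\le M^C$ and $P$ is admissible. For all but an $o(1)$ fraction of the $M$-element sets $\Omega$, for every $L\ge1$, and for every integer system $H\xi=b$ in $n$ unknowns, it runs in time polynomial in $M$, $L$ and the size of the system. It outputs $K\le2M/\ln M$ and $Y_\Omega\in\mathbb Z[\omega]^{M\times L}$ such that, with probability at least $1-2^{-M}$:*

1. *If the system has no $\pm1$ solution, then $K^*(Y_\Omega)\ge K+n$.*
2. *Otherwise $K^*(Y_\Omega)=K$, and the decompositions of order $K$ are in bijection with the $\pm1$ solutions. Their frequencies are multiples of $1/Q$, and hence are separated by at least $(\ln M)/N$. Each solution can be read from its frequency set in polynomial time.*
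3. *$\operatorname{rank}Y_\Omega\ge\min\{L,K-n^2\}$.*

Call $Y_\Omega$ *identifiable* if it has exactly one decomposition of least order.

**Corollary 1.** *Let $N=N(M)$ be computable in time polynomial in $M$, with $2M\le N\le M^C$, and fix $\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves the following for all large $M$ and at least a fraction $\delta$ of the sets $\Omega$: given any identifiable $y\in\mathbb Z[\omega]^M$ with at most $2M/\ln M$ frequencies, separated by at least $(\ln M)/N$, it finds those frequencies to within $1/N$ with probability at least $1/2$.*

Theorem 1 shows that the difficulty of atomic $\ell_0$ norm minimization needs neither a badly designed array nor closely spaced frequencies. By item 3, it persists when the data have rank $K-o(K)$. Corollary 1 applies to every reweighting strategy that uses polynomially many polynomial-time iterations. Since the signals depend on $\Omega$, the results do not conflict with guarantees or simulations in which the signal is chosen independently of the array.

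If $Q$ divides $N$, Theorem 1 also applies to ordinary compressed sensing with random rows of the $N$-point DFT. For example, take any large prime $P$, let $j$ be the integer nearest to $\ln P/(1.2\ln2)$, and set $M=jP$ and $N=2M$. With high probability, $\ell_1$ minimization recovers all on-grid signals with $K\le c_0M/\ln^3N$, for an absolute $c_0>0$ [13]. For these sizes, the boundary between tractable and NP-hard recovery is therefore located within a factor $O(\ln^2N)$.

Both results are proved in Section 5.3.

## 4. Excluding Off-Grid Frequencies via a Uniform Rank Bound

### 4.1 A Rank Bound without Separation

For a polynomial $p$ of degree $R\le N$, let $W(p)\subset\mathbb C^N$ be the $R$-dimensional space of sequences satisfying the recurrence with characteristic polynomial $p$.

**Theorem 2.** *Fix $C>1$ and $c,\varepsilon>0$, and let $2M\le N\le M^C$. With high probability, every $p$ of degree at most $cM/\ln M$ with all roots on the unit circle satisfies*
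$$\dim\{g\in W(p):g_\Omega=0\}\le\varepsilon M/\ln M.$$

*Proof.* See Appendix A. ∎

The constant $c$ may be arbitrarily large, and multiple roots are allowed. Call a vector indexed by $\Omega$ *periodic* if its entries agree at indices congruent modulo $Q$. For $z\in\mathbb C^R$, let $u(z)$ be the dimension of the space of $(a,a')\in\mathbb C^{2R}$ for which
$$\sum_{k=1}^R\big(a_kz_k^t+a_k'\,tz_k^{t-1}\big),\qquad t\in\Omega,$$
is periodic.

**Lemma 1.** *With high probability, the following holds for all $1\le R\le Q$ and all distinct unimodular $z_1,\dots,z_R$ with $z_k^Q\neq1$. We have $u(z)<R/2$, and $u(z)=0$ if $R\le M^{1/3}$.*

*Proof.* See Appendix B. ∎

### 4.2 Generic Periodic Data

Let $F=\{0,1/Q,\dots,(Q-1)/Q\}$ and $A=[a_\Omega(f)]_{f\in F}$. Let $\nu$ be the number of residue classes modulo $Q$ missed by $\Omega$. The columns of $A$ span the periodic vectors, and $A$ has rank $d=Q-\nu$.

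Let $\mathcal D\subset\mathbb C^F$ be the row space of $A$. For $Z\subset F$, let $\mathcal D(Z)$ consist of its elements supported in $Z$. Then
$$\dim\mathcal D(Z)\ge|Z|-\nu. \tag{2}$$
For a subspace $\Lambda\subset\mathcal D$, define
$$V=\{AX:\ \lambda^TX=0\text{ for all }\lambda\in\Lambda\}.$$
Its dimension is $d-\dim\Lambda$. Taking annihilators gives
$$V\subset\operatorname{span}\{a_\Omega(f):f\in F\setminus Z\}\iff\mathcal D(Z)\subset\Lambda. \tag{3}$$

**Theorem 3.** *Suppose that $\Omega$ satisfies Lemma 1 and $\dim\Lambda\le M^{1/3}/2$. There is a nonzero polynomial $\Phi$ on $V$, of degree at most $N^{2M}$, with the following property. If $\Phi(y)\ne0$, then every decomposition of $y$ of order at most $d$ has frequency set $F\setminus Z$ for some $Z$ with $\mathcal D(Z)\subset\Lambda$.*

*Proof.* We use a tangent-space argument of Terracini type. For $S\subset F$ and $R\ge0$ with $|S|+R\le d$, consider the variety of $(c,s,z,y)\in\mathbb C^S\times\mathbb C^R\times\mathbb C^R\times V$ defined by
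$$y_t=\sum_{f\in S}c_fe^{i2\pi ft}+\sum_{k=1}^Rs_kz_k^t,\qquad t\in\Omega. \tag{4}$$
Call an irreducible component *dominant* if its projection to $V$ is Zariski dense. By (F3), the projections of all nondominant components, over all $S$ and $R$, lie in a hypersurface $\Phi=0$ of degree at most $(Q+1)2^QN^M\le N^{2M}$.

Suppose $\Phi(y)\ne0$. A decomposition of $y$ with on-grid frequency set $S$ and $R$ off-grid frequencies gives a point on a dominant component. If $R=0$, the variety is linear, and (3) gives the assertion.

Suppose $R\ge1$. At a general smooth point of the component, the differential of the projection maps onto $V$. Differentiate (4) there. Since both $V$ and the span of the on-grid atoms consist of periodic vectors, we obtain $\dim V\le|S|+u(z)$. Hence
$$u(z)\ge R-\dim\Lambda. \tag{5}$$
The number $u(z)$ is the nullity of a matrix with entries polynomial in $z$. So (5) is a Zariski closed condition and holds on the whole component, including the given decomposition.

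The off-grid part of that decomposition is itself periodic on $\Omega$, so $u(z)\ge1$. Lemma 1 gives $R>M^{1/3}$. Then (5) gives $u(z)\ge R/2$, contradicting Lemma 1. ∎

For generic $y\in V$, minimizing the atomic $\ell_0$ norm is thus equivalent to maximizing $|Z|$ subject to $\mathcal D(Z)\subset\Lambda$. The space $\mathcal D$ is dictated by the array, but we may choose $\Lambda$.

## 5. Encoding Boolean Equations in the Missed Residues

### 5.1 Construction

Label $f\in F$ by the pair $(x,\sigma)\in\{0,\dots,P-1\}\times\{\pm1\}$ for which $e^{i2\pi f}=\sigma\omega^x$. To $\lambda\in\mathbb C^F$ associate the sum and difference polynomials, whose coefficients are $\lambda(x,+1)\pm\lambda(x,-1)$. By orthogonality of characters, $\lambda\in\mathcal D$ if and only if

- the sum polynomial vanishes at $\omega^{-r}$ for every missed even residue $r$, and
- the difference polynomial vanishes at $\omega^{-r}$ for every missed odd residue $r$.

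Name these two node sets $\mathcal E_0,\mathcal E_1$ so that their sizes satisfy $e_0\ge e_1$, and name the corresponding polynomials $\alpha,\beta$. Then $\nu=e_0+e_1$ and
$$\mathcal D=\{(\alpha,\beta):\alpha|_{\mathcal E_0}=0,\ \beta|_{\mathcal E_1}=0\}.$$
Writing $\alpha_x,\beta_x$ for coefficients, under either naming we have
$$\lambda(x,\sigma)\ne0\iff\alpha_x+\sigma\beta_x\ne0. \tag{6}$$

Let $I=\{0,\dots,e_0+n-1\}$ and $I_0=\{0,\dots,e_1\}$. Divide $I\setminus I_0$ into consecutive blocks $I_1,\dots,I_n$ of as nearly equal size as possible.

Let $\mathcal P$ be the space of polynomials supported in $I$ that vanish on $\mathcal E_0$. It has dimension $n$. By (F1), each of its nonzero elements has at most $n-1$ zero coefficients in $I$. Let $\beta^\circ$ be a polynomial with support exactly $I_0$ that vanishes on $\mathcal E_1$.

Define $\Lambda^+$ to consist of the pairs $(\alpha,\beta)\in\mathcal D$, both supported in $I$, for which there exist $\mu_1,\dots,\mu_n\in\mathcal P$ with
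$$\beta_x=(\mu_i)_x\qquad(x\in I_i,\ 1\le i\le n).$$
The polynomials $\alpha,\mu_1,\dots,\mu_n$ determine the pair up to a multiple of $(0,\beta^\circ)$. Therefore
$$\dim\Lambda^+\le m:=n^2+n+1.$$

**Lemma 2.** *With high probability:*

1. *$M^{0.15}\le e_1\le e_0\le M^{0.18}$, and $|I_i|>4m+3n$ for $1\le i\le n$.*
2. *Every nonzero $(\alpha,\beta)\in\Lambda^+$ satisfies $\beta_x=\pm\alpha_x$ at fewer than $2m$ indices $x\in I_0$.*

*Proof.* See Appendix C. ∎

These events do not depend on the system $H\xi=b$. Assume them from now on. Since $|I_i|\ge n$, each $\mu_i$ is determined by $\beta$. Set
$$\Lambda=\Big\{(\alpha,\beta)\in\Lambda^+:\ \sum_iH_{ji}\mu_i=b_j\alpha\ \text{ for all }j\Big\}.$$
For $\xi\in\{\pm1\}^n$, let
$$Z_\xi=\big(I_0\times\{\pm1\}\big)\cup\bigcup_{i=1}^n\big(I_i\times\{\xi_i\}\big).$$
Each $Z_\xi$ has size $w:=\nu+n+1$.

### 5.2 Interpretation as a Boolean System

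**Lemma 3.** *If $H\xi=b$, then $\mathcal D(Z_\xi)\subset\Lambda$. Conversely, suppose $\mathcal D(Z)\subset\Lambda$. Then $|Z|\le w$. If $|Z|\ge\nu+2$, the system has a $\pm1$ solution. If $|Z|=w$, then $Z=Z_\xi$ for a solution $\xi$.*

*Proof.* By (6), an element of $\mathcal D(Z_\xi)$ has $\alpha\in\mathcal P$ and $\beta=\xi_i\alpha$ on $I_i$. This proves the first assertion. Now suppose $\mathcal D(Z)\subset\Lambda$.

*Step 1: elements with $\alpha=0$ are multiples of $(0,\beta^\circ)$.* Otherwise some $(0,\beta)\in\mathcal D(Z)$ has $\operatorname{supp}\beta\not\subset I_0$. By (6), $Z$ contains both labels over every index in $\operatorname{supp}\beta$.

By (F1), there is a set $T\subset\operatorname{supp}\beta$ of size $e_1+1$ with $T\not\subset I_0$, and a polynomial $\beta'$ with support $T$ vanishing on $\mathcal E_1$. Then $(0,\beta')\in\mathcal D(Z)\subset\Lambda^+$. One of its polynomials $\mu_i$ is nonzero, so $T$ contains at least $|I_i|-n+1\ge2m$ indices of $I_i$. As $|T|=|I_0|$, the coefficients of $\beta'$ vanish at $2m$ or more indices of $I_0$. This contradicts Lemma 2.

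It follows that $\dim\mathcal D(Z)\le n+1$, and (2) gives $|Z|\le w$.

*Step 2: elements with $\alpha\ne0$ encode solutions.* Count the support of such an element using (6).

- Over $I_0$ it has at least $2|I_0|-4m$ entries, by Lemma 2.
- Over $I\setminus I_0$ it has an entry wherever $\alpha_x\ne0$. This gives at least $|I\setminus I_0|-n$ entries.
- If some $\mu_i\ne\pm\alpha$, then $\alpha+\mu_i$ and $\alpha-\mu_i$ are both nonzero elements of $\mathcal P$. So there is a second entry over at least $|I_i|-2n$ indices.

In the last case the support would have size at least $w+|I_i|-4m-3n>w$, which is impossible. Hence $\mu_i=\xi_i\alpha$ for some signs $\xi_i$, and the definition of $\Lambda$ gives $H\xi=b$.

*Step 3: conclusion.* If $|Z|\ge\nu+2$, then (2) and Step 1 provide an element with $\alpha\ne0$, and hence a solution.

Suppose $|Z|=w$. Then $\dim\mathcal D(Z)=n+1$. Steps 1 and 2 cover $\mathcal D(Z)$ by the finitely many subspaces $\mathcal D(Z_\xi)$ with $H\xi=b$, so it lies in one of them. By its dimension, it contains $(0,\beta^\circ)$ and projects onto $\mathcal P$. By (F1), no coefficient in $I$ vanishes throughout $\mathcal P$. The supports of its elements therefore cover $Z_\xi$. Thus $Z\supset Z_\xi$, and the two sets have the same size. ∎

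### 5.3 Proofs of the Main Results

*Proof of Theorem 1.* Take $\Omega$ satisfying Lemmas 1 and 2, and set $K=Q-w$. Theorem 3 applies because $m\le M^{1/3}/2$.

The spaces $\Lambda$ and $V$ are defined by linear algebra over $\mathbb Q(\omega)$, a field of degree $P-1$. Expanding in a rational basis, we compute in polynomial time a spanning set of $V$ with entries in $\mathbb Z[\omega]$. Form each column of $Y_\Omega$ as a linear combination of this set, with independent uniform coefficients in $\{1,\dots,2^{\lceil3M\log_2N\rceil}\}$.

By the Schwartz–Zippel lemma, except with probability at most $(N^{2M}+M)/N^{3M}\le2^{-M}$, the first column $y$ has $\Phi(y)\ne0$ and the rank of $Y_\Omega$ is $\min\{L,\dim V\}$. Item 3 follows from $\dim V\ge d-m=K-n^2$.

If there is no solution, Theorem 3 and Lemma 3 show that $y$ alone needs at least $Q-\nu-1=K+n$ frequencies.

If there is a solution, the same results and (3) show that $K^*(y)=K$. They also show that the optimal frequency sets are exactly the sets $F\setminus Z_\xi$ with $H\xi=b$. By (3), the atoms of each such set span all columns of $Y_\Omega$. Those atoms are linearly independent, since otherwise $y$ would have a shorter decomposition. So the amplitudes are unique. Finally, $\xi_i$ is the sign absent from the frequency set over $I_i$. ∎

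*Proof of Corollary 1.* Valiant and Vazirani [14] give a randomized polynomial-time map on Boolean circuits that preserves unsatisfiability. It sends a satisfiable circuit to a uniquely satisfiable one with inverse polynomial probability.

A NAND gate with inputs $x_1,x_2$ and output $x_3$ is expressed by $x_1+x_2+2x_3-x_4=2$, where the auxiliary bit $x_4$ is uniquely determined. A circuit therefore becomes a $\pm1$ linear system with the same number of solutions. Choose $M$ polynomially large and pad to $n$ unknowns with equations $\xi_i=1$.

Draw $\Omega$, apply Theorem 1 with $L=1$, and run the supposed algorithm, all under a polynomial time limit. Round its frequencies to $F$, noting that $1/N<1/(2Q)$. If the system has exactly one solution, we find it with probability at least $\delta/2-o(1)$. Accept only after verifying a solution. Repetition puts satisfiability in RP. ∎

## 6. Conclusion

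We showed that, for $2M\le N\le M^C$, drawing the array at random does not make atomic $\ell_0$ norm minimization tractable unless $\mathrm{NP}=\mathrm{RP}$. Hard identifiable signals occur with at most $2M/\ln M$ well separated frequencies, so no polynomial-time reweighting scheme can match the atomic $\ell_0$ norm on all signals at that sparsity. The complexity of recovering signals drawn independently of the array is not settled here.

## Appendix A. Proof of Theorem 2

We first show that most of $W(p)$, measured by trace, lies on $O(\deg p)$ DFT frequencies. Related estimates for individual signals without a frequency gap appear in [15, 16].

Write $\Pi_W$ for the orthogonal projector onto $W$, let $\phi(f)=N^{-1/2}(e^{i2\pi ft})_{0\le t<N}$, and put $\pi_W(f)=\|\Pi_W\phi(f)\|^2$. For $J\subset\mathbb Z_N$, let $\Pi_J$ project onto $\operatorname{span}\{\phi(j/N):j\in J\}$.

**Lemma 4.** *Let $p$ have $R\le N$ unimodular roots, counted with multiplicity, whose frequencies are at distance at least $r>0$ from $f$. Then $\pi_{W(p)}(f)\le21R^2/(Nr)^2$.*

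*Proof.* By modulation, take $f=0$. For the roots $z_k$, put $d_k=|1-z_k|\ge4r$ and $S=\sum_k1/d_k$. It suffices to prove the bound $(18S/N)^2$. We may assume $\tau:=18S/N\le1$.

For any polynomial $q$ of degree $R$, duality gives
$$1-\pi_{W(q)}(0)=\max_{q\mid h,\ \deg h<N,\ h\ne0}\frac{|h(1)|^2}{N\|h\|^2}, \tag{7}$$
where $\|h\|$ is the Euclidean norm of the coefficients.

Let $\psi(z)=(1+z)/(1-z)$. Define $w_k$ in the open unit disc by $\psi(w_k)=\psi(z_k)+\tau/d_k$, and let $q=\prod_k(z-w_k)$. Since $\psi$ is imaginary on the unit circle,
$$\frac{|z-z_k|\,|1-w_k|}{|z-w_k|\,|1-z_k|}=\frac{|\psi(z)-\psi(z_k)|}{|\psi(z)-\psi(w_k)|}\le1\qquad(|z|=1).$$
Thus $|p/q|$ attains its maximum on the circle at $1$. Substituting $hp/q$ for $h$ in (7) shows that $\pi_{W(p)}(0)\le\pi_{W(q)}(0)$.

Let $B$ be the Blaschke product with zeros $\bar w_k$. On the circle,
$$|B'(z)|=\sum_k\frac{1-|w_k|^2}{|z-\bar w_k|^2}.$$
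We have $(1-|w_k|^2)/|1-w_k|^2=\tau/d_k$ and $|1-w_k|=2/|1+\psi(w_k)|\ge2d_k/3$. Hence $1-|w_k|^2\ge4\tau d_k/9$, and
$$|B'(1)|=\tau S,\qquad\|B'\|_\infty\le\sum_k\frac4{1-|w_k|^2}\le\frac{9S}\tau=\frac N2.$$

Extend $g\in W(q)$ to all $t\ge0$ by its recurrence. Then $G(z)=\sum_{t\ge0} g_tz^t$ belongs to the model space $H^2\ominus BH^2$. We use three standard properties of this space [17]: it is invariant under the backward shift, it satisfies $|G(1)|^2\le|B'(1)|\,\|G\|^2$, and $B\overline G$ has only positive Fourier modes.

The first two properties give
$$\Big|\sum_{t<N}g_t\Big|\le\Big|\sum_{t\ge0}g_t\Big|+\Big|\sum_{t\ge N}g_t\Big|\le2\sqrt{\tau S}\,\|G\|.$$
By the third, the first moment of the squared Fourier coefficients of $B\overline G$ is nonnegative. Differentiating along the circle shows that this moment equals $\int|B'||G|^2-\sum_t t|g_t|^2$, with normalized arc length. Therefore $\sum_t t|g_t|^2\le N\|G\|^2/2$, and so $\sum_{t<N}|g_t|^2\ge\|G\|^2/2$.

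Consequently $\pi_{W(q)}(0)\le8\tau S/N=144S^2/N^2$. ∎

**Lemma 5.** *For every $\eta>0$ there is $A_\eta$ with the following property. If $p$ has degree $R\le N$ and unimodular roots, then some $J\subset\mathbb Z_N$ with $|J|\le A_\eta R$ satisfies $\operatorname{tr}[\Pi_{W(p)}(\mathrm{Id}-\Pi_J)]\le\eta R$.*

*Proof.* Choose $0<\theta<1/4$ with $88\sqrt\theta\le\eta$. If $R\ge\theta N/2$, take $J=\mathbb Z_N$. Otherwise let $\mu$ count the frequencies with multiplicity, and let $O$ be the union of all open arcs $E$ with $\mu(E)>\theta N|E|$. This set contains every frequency.

A finite cover by arcs has a subcover of overlap at most two. Hence each component $E$ of $O$ satisfies $\theta N|E|\le2\mu(E)$. In particular, $|O|<1$.

An endpoint of a component $E$ lies outside $O$. So the part of $E$ within distance $r$ of that endpoint contains at most $\theta Nr$ frequencies. In particular, $\mu(E)\le\theta N|E|$.

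Take $r=\sqrt\theta|E|$ and discard the frequencies of $E$ within $r$ of its endpoints. At most $4\sqrt\theta\,\mu(E)$ are discarded. Let $W_E\subset W(p)$ correspond to the remaining ones. Since $Nr\ge\mu(E)/\sqrt\theta\ge1$, Lemma 4 gives
$$\sum_{j/N\notin E}\pi_{W_E}(j/N)\le42\mu(E)^2\sum_{k\ge0}(Nr+k)^{-2}\le84\sqrt\theta\,\mu(E).$$
The sum over all $j$ equals $\dim W_E$, and $\pi_{W(p)}\ge\pi_{W_E}$. Therefore
$$\sum_{j/N\in E}\pi_{W(p)}(j/N)\ge(1-88\sqrt\theta)\mu(E).$$
Sum over the disjoint components and take $J=\{j:j/N\in O\}$. Its size is at most $2R/\theta+R$. ∎

The next lemma is a two-sample version of Maurey's empirical method.

**Lemma 6.** *Fix $\delta>0$, and let $D$ be sufficiently large with $\ln^2N\le D\le N$. There is a family of $\exp(O_\delta(D))$ functions on $\{0,\dots,N-1\}$ that approximates, with mean squared error at most $\delta$, every function*
$$k(t)=\frac1D\sum_{j,l\in J}\Gamma_{jl}e^{i2\pi(j-l)t/N},\qquad J\subset\mathbb Z_N,\quad|J|=D,\quad0\preceq\Gamma\preceq\mathrm{Id}.$$

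*Proof.* Let $v=\lceil3\sqrt{D/\delta}\,\rceil$. Draw $j_1,\dots,j_v,l_1,\dots,l_v$ independently and uniformly from $J$. Round each $\sqrt D\,\Gamma_{j_al_b}$ independently and without bias to a Gaussian integer $G_{ab}$, with rounding variance at most $1/2$. Then
$$\hat k(t)=\frac{\sqrt D}{v^2}\sum_{a,b}G_{ab}e^{i2\pi(j_a-l_b)t/N}$$
has mean $k(t)$.

For $h(j,l)=\Gamma_{jl}e^{i2\pi(j-l)t/N}$, the bound $\|\Gamma\|\le1$ gives
$$\mathbb E_j|\mathbb E_lh|^2\le D^{-2},\qquad\mathbb E_l|\mathbb E_jh|^2\le D^{-2},\qquad\mathbb E|h|^2\le D^{-1}.$$
Expanding the variance according to shared indices yields $\operatorname{Var}\hat k(t)\le2/v+3D/(2v^2)\le\delta/3$. Also $\mathbb E\sum|G_{ab}|^2\le3v^2/2$.

By Markov's inequality, some outcome has mean squared error at most $\delta$ and $\sum|G_{ab}|^2\le5v^2$. There are $e^{O(v^2)}$ such integer arrays and at most $N^{2v}$ choices of indices. ∎

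*Proof of Theorem 2.* Work in the Bernoulli model and put $R_0=\lceil cM/\ln M\rceil$. After rescaling $\varepsilon$, it suffices to exclude null spaces of dimension at least $\varepsilon R_0$.

Let $\mathcal Z$ be the family of common zero sets of subspaces $U\subset W(p)$ with $\dim U\ge\varepsilon R_0$, where $p$ has unimodular roots and degree at most $R_0$. We must show that no $Z\in\mathcal Z$ contains $\Omega$. Each $Z$ is the zero set of a generic element of its subspace. By (F2), $|\mathcal Z|\le e^{c_1M}$ for a constant $c_1$.

As in the container method [18], we approximate the sets in this family using a much smaller family. For each $Z$, fix a corresponding $U$ and put $\kappa(t)=(\Pi_U)_{tt}$. Then $\kappa$ vanishes on $Z$ and has sum at least $\varepsilon R_0$.

For $\eta>0$, enlarge the set $J$ of Lemma 5 to size $D_\eta=\lceil A_\eta R_0\rceil$, which is at most $N$ for large $M$. Put $\kappa_\eta(t)=(\Pi_J\Pi_U\Pi_J)_{tt}$. Then
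$$\kappa_\eta\le D_\eta/N,\qquad\sum_t\big(\sqrt{\kappa(t)}-\sqrt{\kappa_\eta(t)}\big)^2\le\|\Pi_U(\mathrm{Id}-\Pi_J)\|_F^2\le\eta R_0. \tag{8}$$

Let $\tau=\varepsilon R_0/(2N)$ and $T=\{t:\kappa(t)\ge\tau\}$. Using (8) with $\eta=\varepsilon/8$,
$$\varepsilon R_0/2\le\sum_{t\in T}\kappa(t)\le2|T|D_{\varepsilon/8}/N+\varepsilon R_0/4.$$
Thus $|T|\ge3aN$ for a constant $a>0$ depending only on $\varepsilon$.

Choose $0<\gamma<a$ so small that $(e\gamma/a)^a\le e^{-c_1-1}$. Apply (8) again with a smaller constant $\eta$, and let $\hat k$ approximate $k=N\kappa_\eta/D_\eta$ as in Lemma 6. Define
$$T'=\{t:(D_\eta/N)|\hat k(t)|\ge\tau/2\}.$$
At every point of $(T\setminus T')\cup(Z\cap T')$, either $|\sqrt\kappa-\sqrt{\kappa_\eta}|\ge\sqrt\tau/10$ or $(D_\eta/N)|k-\hat k|\ge\tau/4$. The number of these points is at most
$$N\Big(\frac{200\eta}\varepsilon+\frac{64\,\delta D_\eta^2}{\varepsilon^2R_0^2}\Big).$$
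Choosing first $\eta$ and then $\delta$ makes this at most $\gamma N$. Hence $|T'|\ge2aN$ and $|Z\cap T'|\le\gamma N$.

There are only $e^{O(R_0)}=e^{o(M)}$ possible sets $T'$. By Chernoff's bound, all of them contain more than $aM$ points of $\Omega$, except with probability $e^{-aM/4+o(M)}$. On the other hand, for each $Z$,
$$\Pr\{|\Omega\cap Z\cap T'|\ge aM\}\le(e\gamma/a)^{aM}\le e^{-(c_1+1)M}.$$
A union bound over $\mathcal Z$ now shows that $\Omega\not\subset Z$ for every $Z\in\mathcal Z$, except with exponentially small probability. ∎

## Appendix B. Proof of Lemma 1

Work in the Bernoulli model. For $g\in\mathbb C^N$, let $\Delta(g)$ count the indices $t<N-Q$ with $g_{t+Q}\ne g_t$. We first show that
$$\Pr\{g_\Omega\text{ is periodic}\}\le e^{-\rho\Delta(g)/8}. \tag{9}$$

Consider a residue class containing $\Delta_r$ of these changes. Color the distinct values of $g$ on the class with two colors so that at least $\Delta_r/2$ changes are color changes. A random coloring achieves this in expectation.

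If the two color classes have sizes $b\le b'$, then $b\ge\Delta_r/4$. Also $\rho b'\ge2$, because $M/Q\to\infty$. Put $x=e^{-\rho b}$ and $x'=e^{-\rho b'}\le\sqrt x/e$. The probability that $\Omega$ misses at least one color is at most
$$x+x'(1-x)\le\sqrt x\le e^{-\rho\Delta_r/8}.$$
Different residue classes are independent, which proves (9).

The event in (9) depends only on the pattern of $g$. So by (F2), except with probability $\sum_{j\ge1}N^{6j}N^{-10j}=O(N^{-4})$, every recurrence sequence of order $j$ that is periodic on $\Omega$ satisfies
$$\Delta(g)\le80j\ln N/\rho. \tag{10}$$

Let $p(\zeta)=\prod_k(\zeta-z_k)^2$, and extend the elements of $W(p)$ by their recurrence. Those periodic on $\Omega$ form a space of dimension $u=u(z)$. The map $g\mapsto g_{\cdot+Q}-g$ is invertible on $W(p)$, since $z_k^Q\ne1$. Restriction to any $2R$ consecutive indices is also injective.

A generic $g$ in this $u$-dimensional space therefore has at least $u$ changes in each such interval. As $Q$ and $2R$ are at most $N/4$,
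$$\Delta(g)\ge u\lfloor(N-Q)/(2R)\rfloor\ge uN/(4R).$$
With (10), this gives $u\le640R^2\ln N/M$. Thus $u=0$ for $R\le M^{1/3}$, and $u<R/2$ for $R<M/(1280C\ln M)$.

For larger $R$, subtract from each such $g$ a $Q$-periodic extension of $g_\Omega$. This shows that $W\big((\zeta^Q-1)p\big)$ has a subspace of dimension at least $u$ vanishing on $\Omega$. The polynomial has degree at most $3Q\le6M/\ln M$. Theorem 2 with $c=6$ and $\varepsilon=1/(3000C)$ gives $u<R/2$. ∎

## Appendix C. Proof of Lemma 2

*Sizes.* In the Bernoulli model, residue classes are missed independently. Their probabilities $q_r$ equal $(1-\rho)^{\lfloor N/Q\rfloor}$ or $(1-\rho)^{\lceil N/Q\rceil}$, and so differ by a factor of at most two.

By (1), the number of missed classes of each parity has mean and variance between $M^{0.159}$ and $M^{0.174}$. Chebyshev's inequality gives the stated bounds on $e_0$ and $e_1$. The Berry–Esseen theorem gives $e_0-e_1\ge M^{0.07}$ with probability $1-o(1)$. Hence $|I_i|\ge M^{0.05}-1>4m+3n$ for $i\ge1$.

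*General position.* Condition on which parity gives $\mathcal E_0$, on $\mathcal E_0$ itself, and on $e_1$, with sizes as above. This fixes $\mathcal P$ and the blocks. The probability of a node set $\mathcal E_1$ is proportional to the product of its weights $q_r/(1-q_r)$. Write $\varpi(T)$ for this product over a set $T$. The largest and smallest individual weights satisfy $\varpi_+\le3\varpi_-$.

Fix $2m$ indices of $I_0$ and a sign at each. Consider all pairs $(\alpha,\beta)$ as in the definition of $\Lambda^+$, with $\beta_x=\pm\alpha_x$ as prescribed, but without requiring $\beta|_{\mathcal E_1}=0$. Their second components form a fixed space $\mathcal L$ of dimension at most
$$n(n+1)+(e_1+1-2m)=e_1-m.$$
A nonzero pair has $\beta\ne0$, since a nonzero $\alpha$ cannot have $2m$ zero coefficients in $I$.

Suppose a nonzero element of $\mathcal L$ vanishes on $\mathcal E_1$. Then some $T\subset\mathcal E_1$ of size $e_1-m$ imposes the same linear conditions on $\mathcal L$ as all of $\mathcal E_1$. The other $m$ nodes are roots of a nonzero polynomial of degree less than $|I|$ that can be chosen from $T$ alone.

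Let $\Sigma=\sum_{|T|=e_1-m}\varpi(T)$. The sets $\mathcal E_1$ just described have total weight at most $\Sigma\,(|I|\varpi_+)^m/m!$. All sets of size $e_1$ have total weight at least
$$\Sigma\,\frac{\big((P-e_1)\varpi_-\big)^m}{m!\binom{e_1}m}.$$
The conditional probability is therefore at most $(6|I|^2/P)^m$. There are at most $(2|I|)^{2m}$ choices of indices and signs. Since $|I|\le2M^{0.18}$, the total failure probability is at most $(24|I|^4/P)^m=o(1)$.

*Fixed sample size.* Couple the two sampling models as initial segments of one random ordering. With probability $1-o(1)$, both lengths lie between $M-\lceil M^{0.6}\rceil$ and $M+\lceil M^{0.6}\rceil$. At the smaller length, the expected number of missed classes is at most $M^{0.18}$. Each later index falls in a given missed class with probability $O(1/Q)$.

Thus the two models miss different classes with probability at most $o(1)+O(M^{0.78}/Q)=o(1)$. Both assertions of the lemma depend only on the missed classes. ∎
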